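# A short convergence proof of the inexact splitting method for subspace segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract** Subspace segmentation groups data points according to the low-dimensional subspaces that contain them. Liang, Bai and Lin introduced an inexact splitting method for the case of incomplete and noisy data, and proved its global convergence. In this paper, we give a short proof of their theorem. We first write one iteration as the optimality system of the model, perturbed by the step just taken. Then, we subtract two copies of this system. A two-line computation gives one inequality, which supplies the boundedness of the iterates, the optimality of their cluster points and the uniqueness of the limit. Finally, we compare the argument with the earlier proofs.

**Keywords** Subspace segmentation · Low-rank representation · Splitting method · Nonexpansive mapping

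**Mathematics Subject Classification** 65K05 · 90C25 · 47H09

## 1 Introduction

Many data sets in computer vision, such as face images and motion trajectories, lie near a union of low-dimensional subspaces. Subspace segmentation asks which columns of a data matrix $X\in R^{m\times n}$ belong to the same subspace.

Liu et al. [10] approached this question through the low-rank representation model

$$\text{(P1)}\qquad \min_{Z,E}\ \|Z\|_*+\lambda\|E\|_\ell\quad\text{s.t. } X=AZ+E,$$

where $A\in R^{m\times d}$ is a dictionary, $\lambda>0$, and $\|\cdot\|_\ell$ penalizes the error $E$. Liang, Bai and Lin [9] allowed for dense noise of level $\delta>0$ and for data observed only on an index set $\Omega$. Their model is

$$\text{(P2)}\qquad \min_{Z,E}\ \|Z\|_*+\lambda\|E\|_1\quad\text{s.t. } \|P_\Omega(X-AZ-E)\|_F\le\delta,$$

where $P_\Omega$ sets the entries outside $\Omega$ to zero. To solve it, they linearized one subproblem of the method of He, Tao and Yuan [3], and called the result the inexact splitting method (ISM). Their main theorem [9, Theorem 4] states that the ISM converges when its parameters satisfy $\eta>2$ and $0<\tau<1/\lambda_{\max}(A^{\mathrm T}A)$.

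This theorem can also be reached from the theory of primal–dual methods, because a change of variables turns the ISM into the method of Chambolle and Pock [2]. He and Yuan [4] analyzed that method as a preconditioned proximal point algorithm; see also Lu and Yang [11]. This is the simplest earlier route that we know. O'Connor and Vandenberghe [13] reduced the method to Douglas–Rachford splitting. The work closest to ours is that of Latafat, Freris and Patrinos [7], whose algorithm TriPD contains the ISM with a fixed penalty. They proved that its distance to each solution is nonincreasing in a block-diagonal norm.

In this paper, we prove the theorem of [9] directly, by comparing the steps taken from two arbitrary points. The proof uses only the optimality condition of a proximal subproblem and the monotonicity of subgradients. It needs no conjugate function, no preconditioner coupling the primal and dual variables, no limit of variational inequalities, and no convergence theorem from elsewhere. The ingredients have precedents. Grouping blocks is used in [5], perturbed optimality systems appear in [3, 12], and the closing fixed-point argument goes back to Krasnosel'skiĭ [6]. Our contribution is the shorter derivation.

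Section 2 fixes the notation, and Sect. 3 states the method. The whole convergence proof is in Sect. 4. We compare it with the earlier proofs in Sect. 5 and conclude in Sect. 6.

## 2 Preliminaries

Matrices carry the inner product $\langle X,Y\rangle=\operatorname{trace}(X^{\mathrm T}Y)$, whose norm is $\|\cdot\|_F$. We write $\|\cdot\|_1$ for the sum of the absolute values of the entries and $\|\cdot\|_*$ for the sum of the singular values. For a convex function $h$ on a Euclidean space, $s\in\partial h(p)$ means that $h(q)\ge h(p)+\langle s,q-p\rangle$ for all $q$. We recall two textbook facts.

**Lemma 1** [14] *Let $h$ be a proper closed convex function on a Euclidean space.*

(i) *For each $z$, the function $h+\frac12\|\cdot-z\|^2$ has a unique minimizer, and $p$ is this minimizer if and only if $z-p\in\partial h(p)$.*

(ii) *If $s_1\in\partial h(p_1)$ and $s_2\in\partial h(p_2)$, then $\langle s_1-s_2,p_1-p_2\rangle\ge0$.*

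Part (i) is the first-order condition for a strongly convex problem. Part (ii) is the sum of two subgradient inequalities.

## 3 The inexact splitting method

In this section, we recall from [9] the problem to which the ISM is applied, and then the iteration.

### 3.1 Reformulation and optimality

Let $M=P_\Omega(X)$, $g(E)=\lambda\|P_\Omega(E)\|_1$ and $\mathscr F=\{F\in R^{m\times n}:\|F\|_F\le\delta\}$. Let $\iota$ equal $0$ on $\mathscr F$ and $+\infty$ elsewhere. The ISM works with the following separable form of (P2):

$$\text{(P3)}\qquad \min_{Z,E,F}\ \|Z\|_*+g(E)\quad\text{s.t. } AZ+E+F=M,\quad F\in\mathscr F.$$

We call $\omega=(F,E,Z,\Lambda)$ a *solution point* of (P3) if

$$\Lambda\in\partial\iota(F),\qquad \Lambda\in\partial g(E),\qquad A^{\mathrm T}\Lambda\in\partial\|Z\|_*,\qquad AZ+E+F=M. \tag{1}$$

These conditions say that $(Z,E,F)$ solves (P3) with Lagrange multiplier $\Lambda$. As in [9], we assume that a solution point exists. Remark 2 shows that this assumption always holds.

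### 3.2 The iteration for solving (P3)

Let $\rho,\eta,\tau>0$. From $(E^k,Z^k,\Lambda^k)$, the ISM computes

$$F^{k+1}=\arg\min_{F\in\mathscr F}\ \big\|F-(M+\Lambda^k/\rho-AZ^k-E^k)\big\|_F^2, \tag{2a}$$

$$\widetilde\Lambda^k=\Lambda^k-\rho\,(AZ^k+E^k+F^{k+1}-M), \tag{2b}$$

$$E^{k+1}=\arg\min_E\ g(E)+\frac{\rho\eta}{2}\Big\|E-E^k-\frac{1}{\rho\eta}\widetilde\Lambda^k\Big\|_F^2, \tag{2c}$$

$$Z^{k+1}=\arg\min_Z\ \|Z\|_*+\frac{\rho\eta}{2\tau}\Big\|Z-Z^k-\frac{\tau}{\rho\eta}A^{\mathrm T}\widetilde\Lambda^k\Big\|_F^2, \tag{2d}$$

$$\Lambda^{k+1}=\widetilde\Lambda^k-\rho\,(E^{k+1}-E^k)-\rho A(Z^{k+1}-Z^k). \tag{2e}$$

*Remark 1* Algorithm 1 of [9] also replaces $\rho$ by $\min(\rho_{\max},1.1\rho)$ after each iteration. The penalty is then constant after finitely many iterations. Since we allow any starting point, we may discard those iterations and keep $\rho$ fixed.

## 4 Convergence analysis

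We first group $E$ and $Z$ into one variable and scale out $\rho$:

$$x=(E,Z),\qquad Bx=E+AZ,\qquad f(x)=\frac{g(E)+\|Z\|_*}{\rho},\qquad u=\frac{\Lambda}{\rho}.$$

We give the $x$-space the Euclidean norm defined by $\|x\|^2=\eta\|E\|_F^2+\frac{\eta}{\tau}\|Z\|_F^2$. The subdifferential $\partial f$ and the adjoint $B^*$ refer to the corresponding inner product. Thus $B^*y=\frac1\eta(y,\tau A^{\mathrm T}y)$, and

$$\|B^*y\|^2=\frac{\|y\|_F^2+\tau\|A^{\mathrm T}y\|_F^2}{\eta}\le\beta^2\|y\|_F^2,\qquad \beta:=\sqrt{\frac{1+\tau\lambda_{\max}(A^{\mathrm T}A)}{\eta}}. \tag{3}$$

Put $v=(x,u)$ and $\|v\|^2=\|x\|^2+\|u\|_F^2$, and write the iteration (2) as $v^{k+1}=Tv^k$. The first lemma restates (2) in this notation.

**Lemma 2** *We have $T(x,u)=(x^+,u^+)$, with $F$ and $\rho y$ the outputs of (2a) and (2b), if and only if*

$$y\in\partial\iota(F),\qquad x-x^++B^*y\in\partial f(x^+), \tag{4}$$

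$$Bx^++F-M=u-u^+,\qquad y=u^+-B(x-x^+). \tag{5}$$

*In particular, $Tv=v$ if and only if $(M-Bx,E,Z,\rho u)$ is a solution point of (P3).*

*Proof* The second equation in (5) is (2e). Given it, the first is equivalent to $y=M+u-Bx-F$, which is (2b). By Lemma 1(i), the first inclusion in (4) is then equivalent to (2a). The objectives in (2c) and (2d) add up to $\rho\big(f+\frac12\|\cdot-x-B^*y\|^2\big)$. By Lemma 1(i) again, these two steps are equivalent to the second inclusion.

For $(x^+,u^+)=(x,u)$, the system reads $y=u$, $F=M-Bx$, $u\in\partial\iota(F)$ and $B^*u\in\partial f(x)$. Multiplying the inclusions by $\rho$ and separating $E$ from $Z$ gives exactly (1). □

The next lemma is the only estimate on the iteration that we need.

**Lemma 3** *For all $v_1$ and $v_2$,*

$$\|v_1-v_2\|^2-\|Tv_1-Tv_2\|^2\ \ge\ (1-\beta)\,\|(v_1-Tv_1)-(v_2-Tv_2)\|^2. \tag{6}$$

*Proof* Take one step from each of $v_1$ and $v_2$, and let $\Delta$ denote a quantity in the first step minus the same quantity in the second. Put $(a,b)=\Delta v-\Delta v^+$, where $v^+=Tv$. By (5), we have $B\Delta x^++\Delta F=b$ and $\Delta y=\Delta u^+-Ba$. Applying Lemma 1(ii) to both inclusions in (4) and adding, we get

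$$0\le\langle\Delta y,\Delta F\rangle+\langle a+B^*\Delta y,\Delta x^+\rangle=\langle a,\Delta x^+\rangle+\langle b,\Delta y\rangle=\langle(a,b),\Delta v^+\rangle-\langle b,Ba\rangle.$$

Expanding the square of $\Delta v=\Delta v^++(a,b)$ therefore gives

$$\|\Delta v\|^2-\|\Delta v^+\|^2\ \ge\ \|a\|^2+\|b\|_F^2+2\langle b,Ba\rangle\ \ge\ (1-\beta)\big(\|a\|^2+\|b\|_F^2\big), \tag{7}$$

where the last step uses $|\langle b,Ba\rangle|\le\beta\|a\|\|b\|_F$, which follows from (3). □

We can now prove the main theorem of [9].

**Theorem 1** *Suppose that $\eta>2$ and $0<\tau<1/\lambda_{\max}(A^{\mathrm T}A)$. From any starting point, the ISM iterates $\omega^k=(F^k,E^k,Z^k,\Lambda^k)$ converge to a solution point of (P3).*

*Proof* The hypotheses give $\beta<1$, so (6) shows that $T$ is nonexpansive, hence continuous. By Lemma 2, $T$ has a fixed point. For every fixed point $v^*$, (6) gives

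$$\|v^k-v^*\|^2-\|v^{k+1}-v^*\|^2\ \ge\ (1-\beta)\,\|v^k-Tv^k\|^2. \tag{8}$$

Thus $\|v^k-v^*\|$ is nonincreasing, $\{v^k\}$ is bounded, and $v^k-Tv^k\to0$. Let $v^\infty$ be a cluster point of $\{v^k\}$. By continuity it is a fixed point, so we may take $v^*=v^\infty$. Then $\|v^k-v^\infty\|$ is nonincreasing and tends to zero along a subsequence. Hence $v^k\to v^\infty$. Finally, (5) gives

$$F^{k+1}=M-Bx^{k+1}+u^k-u^{k+1}\ \to\ M-Bx^\infty.$$

Therefore $\omega^k\to(M-Bx^\infty,E^\infty,Z^\infty,\rho u^\infty)$, which is a solution point by Lemma 2. □

The following two remarks are not needed for the theorem as stated in [9].

*Remark 2* A solution point always exists. The function $\|Z\|_*+\iota(F)+g(M-AZ-F)$ is proper and closed, and its sublevel sets are bounded. It therefore has a minimizer $(Z,F)$. Put $E=M-AZ-F$. Since $g$ is finite and convex, the sum and chain rules [14, Theorems 23.8 and 23.9] show that the subdifferential at $(Z,F)$ is

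$$\big(\partial\|Z\|_*\times\partial\iota(F)\big)-\{(A^{\mathrm T}\Lambda,\Lambda):\Lambda\in\partial g(E)\}.$$

This set contains zero, which gives (1).

*Remark 3* The hypotheses on $\eta$ and $\tau$ were used only to obtain $\beta<1$. Hence the same proof works for all $\tau>0$ and $\eta>1+\tau\lambda_{\max}(A^{\mathrm T}A)$. This is the usual step-size condition of [2, 7]. For the Chambolle–Pock method, longer arguments reach the range corresponding to $\beta^2<4/3$ [1, 8].

## 5 Comparison with earlier proofs

### 5.1 The original proof

The proof in [9] runs through the displays (13)–(31) of that paper. It introduces a predictor sequence and a correction direction, and it bounds three residuals between the iterate and the predictor. It then bounds $F^k$ separately, passes to the limit in three variational inequalities with varying subgradients, and appeals to a result on Fejér monotone sequences.

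Two choices remove these steps. First, (4)–(5) express every perturbation through the actual step $v-Tv$. There is then a single residual, and setting it to zero gives (1). Second, Lemma 3 compares two arbitrary points, which costs no more than comparing a point with a solution. It therefore also proves that $T$ is continuous, and no limit of subgradients is needed.

### 5.2 Proofs through primal–dual methods

For the route of [4, 11], one eliminates $u^k$ and pairs the $x$-update of one iteration with the $y$-update of the next. The variable $F$ is either removed by Moreau's identity or kept at the price of a singular preconditioner. One then identifies the result as a proximal point step for the monotone saddle operator, in a second inner product given by

$$\begin{pmatrix}I&B^*\\B&I\end{pmatrix}.$$

It remains to check that this operator is positive definite, to prove or quote the convergence of the proximal point algorithm, and to translate back to $\Lambda^k$ and $F^k$. The route of [13] instead enlarges the space by means of an operator square root and relies on the convergence of Douglas–Rachford splitting. Section 4 stays with the iterates of the ISM and one diagonal norm throughout.

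When $v_2$ is a fixed point, the first inequality in (7) is a special case of [7, Theorem II.5], so (8) is not new. That paper allows an additional smooth term. It obtains the inequality by writing the iteration, with a conjugate function and five block matrices, as a triangularly preconditioned step followed by a correction. For the ISM, the two displayed lines in the proof of Lemma 3 replace this construction.

All of these proofs, including ours, rest on monotonicity and a decreasing distance. Once the proximal point form has been set up, its central estimate is as short as Lemma 3. Our saving over that route is the reformulation and the translation back, and it is smaller than our saving over [9].

## 6 Conclusion

In this paper, we have given a short proof of the global convergence of the inexact splitting method of Liang, Bai and Lin. One iteration was written as a perturbed optimality system, and subtracting two such systems gave inequality (6). The convergence of all primal variables and of the multiplier followed from this inequality. The proof covers the full parameter range of the original theorem, arbitrary starting points and the increasing penalty used in the algorithm.
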